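# A SHORT PROOF OF RATES OF CONVERGENCE FOR PREDICTIVE MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ and $a_n$ be the empirical and predictive measures of a conditionally identically distributed sequence, let $\mu$ be the limit of $\mu_n$, and let $\|\cdot\|$ be the sup-norm over a countably determined class of sets. Berti, Pratelli and Rigo proved that $\limsup_n r_n\|\mu_n-a_n\|\le\limsup_n r_n\|\mu_n-\mu\|$ a.s. if $\sup_n r_n\|\mu_n-\mu\|$ is integrable. For exchangeable data, they obtained this integrability for $r_n=\sqrt n/(\log n)^{1/c}$ and $r_n=\sqrt{n/\log\log n}$ from, respectively, an $L^p$ bound ($p>1$, $0<c<p$) and a sub-Gaussian bound on $\sqrt n\,\|\mu_n-\mu\|$. We give a shorter proof, in which one identity and one application of Doob's inequality cover both rates. The proof also shows that exchangeability can be dropped.

2020 *Mathematics Subject Classification.* 60G09, 60G42, 60F15, 62F15.

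*Key words and phrases.* Conditional identity in distribution – Empirical measure – Exchangeability – Maximal inequality – Predictive measure.

## 1. Introduction

Let $X=(X_n:n\ge1)$ be a sequence of random variables on $(\Omega,\mathcal A,P)$, adapted to a filtration $\mathcal G=(\mathcal G_n:n\ge0)$. The $X_n$ take values in a Borel subset $S$ of a Polish space, with Borel $\sigma$-field $\mathcal B$. The objects to be compared are
$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}\qquad\text{and}\qquad a_n(\cdot)=P(X_{n+1}\in\cdot\mid\mathcal G_n).$$
Distances are measured by $\|\alpha\|=\sup_{B\in\mathcal D}|\alpha(B)|$, for a given class $\mathcal D\subset\mathcal B$.

We take $\mathcal D$ countably determined and $X$ conditionally identically distributed (c.i.d.) with respect to $\mathcal G$; see Section 3. Then $\mu_n$ has a limit $\mu$, and we write
$$W_n=\sqrt n\,(\mu_n-\mu).$$

Our subject is the main result of Berti, Pratelli and Rigo [3, Theorem 2]. Its first part says that an a.s. rate for $\|\mu_n-\mu\|$ passes to $\|\mu_n-a_n\|$ if $\sup_n r_n\|\mu_n-\mu\|$ is integrable. Its second part, where nearly all the work lies, derives this integrability from moment bounds on $\|W_n\|$ when $X$ is exchangeable.

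Theorem 1 below is that result with exchangeability removed. The proof rests on the elementary inequality
$$\|W_n\|\le 2\|W_j\|+2E\big\{\|W_j\|+\|W_{4j}\|\mid\mathcal G_n\big\}\quad\text{a.s., for } j\le n\le4j. \tag{1}$$
By (1), the whole sequence $r_n\|\mu_n-\mu\|$ is dominated by $2H+4E(H\mid\mathcal G_n)$, for one random variable $H$ that involves only the times $4^k$. Doob's inequality is then applied once, and each of the two rates reduces to the convergence of a series.

The iterated logarithm bound for exchangeable data and VC-classes [3, Corollary 3] follows as Corollary 2. We also give a short proof of [3, Theorem 10], on exchangeable indicators whose limit frequency has an $L$-Lipschitz density. The constant $1+L/3$ found there becomes $1+L/6$ (Theorem 4).

## 2. Motivations

The statistical reasons for studying $\|\mu_n-a_n\|$ are set out in [3, Section 2]. Here we explain what a new proof gains, and what it borrows.

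**2.1. The earlier proof.** In [3], the filtration is enlarged by $\sigma(\mu)$, and de Finetti's theorem is used to show that $n\|\mu_n-\mu\|$ is a submartingale. Two separate arguments follow. For the first rate, an $L^p$ maximal inequality is applied on each dyadic block. For the second, an exponential maximal inequality is applied on each triadic block, a parameter is optimized, and the resulting tail bounds are summed and integrated.

Our proof keeps a geometric sequence of times. It needs no enlarged filtration, representation theorem, blockwise maximal inequality or tail estimate.

**2.2. Non-exchangeable data.** The submartingale property just mentioned comes from conditional independence given $\mu$, which c.i.d. sequences generally lack. Inequality (1) uses only the definition of a c.i.d. sequence and the convergence of $\mu_n$. It therefore applies to models such as randomly reinforced urns; see Example 3.

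**2.3. Related work.** The first part of Theorem 1 is proved by the argument of Blackwell and Dubins [4], as in [3], and we claim nothing new for it. The same device appears in [5] and [6]. Formula (2) below expresses the martingale property of $n(\mu_n-a_n)$, which is computed in the proof of [1, Theorem 2].

Passing to geometric times is classical in the law of the iterated logarithm; see [11] for Banach spaces, and [12] for moments of suprema of normed sums. For i.i.d. data, [10] obtains time-uniform bounds from reverse submartingales, again working block by block. The step we have not found elsewhere is (1), with the resulting domination by a single martingale.

The integration by parts in Theorem 4 is a Stein identity for the beta law. Identities of this kind are used in [9] to compare posterior distributions.

## 3. Assumptions

The class $\mathcal D$ is *countably determined* if some countable $\mathcal D_0\subset\mathcal D$ gives the same value of $\|\alpha-\beta\|$ as $\mathcal D$ for every pair of probability measures $\alpha,\beta$. All norms below can thus be computed over $\mathcal D_0$. In particular they are measurable, and the norm of a conditional expectation is a.s. at most the conditional expectation of the norm.

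The adapted sequence $X$ is *c.i.d. with respect to* $\mathcal G$ if
$$P(X_k\in B\mid\mathcal G_n)=a_n(B)\quad\text{a.s., for all }k>n\ge0\text{ and }B\in\mathcal B.$$
An exchangeable sequence has this property for its natural filtration $\mathcal G^X$. The random probability measure $\mu$ is supplied by the strong law for c.i.d. sequences [2]. It satisfies $\mu_n(B)\to\mu(B)$ a.s. for each $B\in\mathcal B$.

Identities between random measures are to be read a.s. for each fixed $B$. For $N\ge n$, the definition gives
$$E(\mu_N\mid\mathcal G_n)=\frac{n\mu_n+(N-n)a_n}{N}.$$
Letting $N\to\infty$, bounded convergence yields $E(\mu\mid\mathcal G_n)=a_n$. Therefore
$$E(\mu_N-\mu\mid\mathcal G_n)=\frac nN\,(\mu_n-a_n)\qquad\text{for }N\ge n, \tag{2}$$
$$E(\mu_j-\mu\mid\mathcal G_n)=\mu_j-a_n\qquad\text{for }j\le n. \tag{3}$$

Theorem 1 needs two further facts, both from textbooks [14, Chapter 14]. Let $Y\ge0$ be integrable and $\mathcal G_\infty=\sigma(\bigcup_n\mathcal G_n)$. Lévy's theorem states that $E(Y\mid\mathcal G_n)\to E(Y\mid\mathcal G_\infty)$ a.s. Doob's inequality states that, for $p>1$,
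$$E\Big\{\sup_nE(Y\mid\mathcal G_n)^p\Big\}\le\Big(\frac p{p-1}\Big)^pE(Y^p).$$

## 4. Results

### 4.1. The main theorem

**Theorem 1.** *Let $\mathcal D$ be countably determined and let $X$ be c.i.d. with respect to $\mathcal G$. Given constants $r_n>0$, put $M_k=\sup_{n\ge k}r_n\|\mu_n-\mu\|$. If some $M_k$ is integrable, then*
$$\limsup_n r_n\|\mu_n-a_n\|\le\limsup_n r_n\|\mu_n-\mu\|<\infty\quad a.s.$$
*Furthermore, $M_3$ is integrable in each of the following cases, where $r_n$ is specified for $n\ge3$:*

(a) *$r_n=\sqrt n/(\log n)^{1/c}$ and $\sup_nE\{\|W_n\|^p\}<\infty$, with $p>1$ and $0<c<p$;*

(b) *$r_n=\sqrt{n/\log\log n}$, and there are $a,b>0$ such that $\sup_nE\{e^{u\|W_n\|}\}\le a\,e^{bu^2}$ for every $u>0$.*

*Proof.* Suppose $E(M_k)<\infty$. By (3) with $j=n$,
$$r_n\|\mu_n-a_n\|\le E(M_m\mid\mathcal G_n)\quad\text{a.s., for }n\ge m\ge k.$$
Up to a null set, $M_m$ is $\mathcal G_\infty$-measurable, so the right side tends a.s. to $M_m<\infty$ as $n\to\infty$. Letting $m\to\infty$ proves the first assertion.

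For the second, let $j\le n\le N$. Eliminating $a_n$ between (2) and (3) gives
$$\mu_n-\mu=(\mu_j-\mu)+E\Big\{\frac Nn(\mu_N-\mu)-(\mu_j-\mu)\;\Big|\;\mathcal G_n\Big\}.$$
After multiplication by $\sqrt n$, this reads
$$W_n=\sqrt{n/j}\;W_j+E\Big\{\sqrt{N/n}\;W_N-\sqrt{n/j}\;W_j\;\Big|\;\mathcal G_n\Big\}.$$
When $N=4j$, both square roots are at most 2, and (1) follows.

Write $r_n=\sqrt n/h(\log n)$, where $h(x)=x^{1/c}$ in case (a) and $h(x)=\sqrt{\log x}$ in case (b). Define
$$H=\sup_{k\ge3}\frac{\|W_{4^k}\|}{h(k)}.$$
For $n\ge64$, choose $k\ge4$ with $4^{k-1}\le n\le4^k$. Then $\log n\ge(k-1)\log4\ge k$, so that $h(\log n)\ge h(k)\ge h(k-1)$. Hence (1), with $j=4^{k-1}$, gives
$$r_n\|\mu_n-\mu\|=\frac{\|W_n\|}{h(\log n)}\le2H+4E(H\mid\mathcal G_n)\quad\text{a.s.} \tag{4}$$
The finitely many terms with $3\le n<64$ are bounded. By Doob's inequality, it is thus enough to show that $H\in L^p$ for some $p>1$.

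In case (a),
$$E(H^p)\le\sup_nE\{\|W_n\|^p\}\;\sum_{k\ge3}k^{-p/c}<\infty.$$

In case (b), note that $e^x\le1+e^{sx}$ for all real $x$ and all $s\ge1$. Taking $x=\|W_{4^k}\|/h(k)-b-2$ and $s=\log k=h(k)^2$, we get
$$E\big(e^{H-b-2}\big)\le1+\sum_{k\ge3}k^{-b-2}\,E\big\{e^{h(k)\|W_{4^k}\|}\big\}\le1+a\sum_{k\ge3}k^{-2}<\infty.$$
So $H$ has moments of every order. $\square$

We add three comments.

- Cases (a) and (b) are conditions (iii) and (iv) of [3, Theorem 2], where $X$ is also required to be exchangeable.

- In case (a), both upper limits vanish. To see this, apply the theorem with some $c'\in(c,p)$ in place of $c$.

- The proof in [3] yields, beyond its statement, $M_3\in L^p$ in case (a) and Gaussian tails for the supremum in case (b). Both can be read from (4), the first immediately. For the second, fix $u>0$ and use $e^{ux}\le1+e^{(u+\log k)x}$ with $x=\|W_{4^k}\|/h(k)-2b-2$. The same sum as above gives $E\,e^{u(H-2b-2)}\le1+a\,e^{2bu^2}$. Hence the $L^p$ norms of $H$ are $O(\sqrt p)$. By (4) and Doob's inequality so are those of $M_3$, and this is equivalent to Gaussian tails.

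A class $\mathcal D$ is a *VC-class* if, for some $m$, no set of $m$ points has all its subsets cut out by members of $\mathcal D$. To apply Theorem 1 to such classes we use, as [3] does, two results on i.i.d. samples. Let $\mathcal D$ be a countable VC-class and let $X$ be i.i.d. with law $\nu$. First, there is a constant $K$, depending only on $\mathcal D$, such that
$$P\big(\sqrt n\,\|\mu_n-\nu\|>t\big)\le Ke^{-t^2}\quad\text{for all }n\ge1\text{ and }t>0; \tag{5}$$
see [13, Theorems 2.6.4 and 2.14.9]. Second,
$$\limsup_n\sqrt{\frac n{\log\log n}}\;\|\mu_n-\nu\|=\sqrt{2\sup_{B\in\mathcal D}\nu(B)(1-\nu(B))}\quad\text{a.s.}; \tag{6}$$
see [8, Corollary 2.4] and [7, Section 9.5].

**Corollary 2.** ([3, Corollary 3]). *If $X$ is exchangeable, $\mathcal G=\mathcal G^X$ and $\mathcal D$ is a countably determined VC-class, then*
$$\limsup_n\sqrt{\frac n{\log\log n}}\;\|\mu_n-a_n\|\le\sqrt{2\sup_{B\in\mathcal D}\mu(B)(1-\mu(B))}\quad a.s.$$

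*Proof.* Replacing $\mathcal D$ by $\mathcal D_0$ preserves the left side and does not increase the right side, so we may take $\mathcal D$ countable. By de Finetti's theorem, (5) and (6) hold conditionally on $\mu$, with $\nu=\mu$. Integrating (5) gives $E\{e^{\|W_n\|^2/2}\}\le1+K$. Since $ux\le(u^2+x^2)/2$, condition (b) holds with $a=1+K$ and $b=1/2$. Now combine Theorem 1 with (6). $\square$

The next example lies outside the exchangeable setting.

**Example 3.** Let $X_n=(Y_n,Z_n)$ and $\mathcal G=\mathcal G^X$, with $Y_n$ real. The weights $Z_n$ are identically distributed in a compact subinterval of $(0,\infty)$, and $Z_{n+1}$ is independent of $(X_1,\dots,X_n,Y_{n+1})$ for $n\ge0$. Suppose that, for some $\alpha>0$,
$$P(Y_{n+1}\in B\mid\mathcal G_n)=\frac{\alpha P(Y_1\in B)+\sum_{i\le n}Z_iI_B(Y_i)}{\alpha+\sum_{i\le n}Z_i}.$$
Take $\mathcal D=\{B_k\times(0,\infty):k\ge1\}$, where the $B_k$ are disjoint Borel sets. The sequence $X$ need not be exchangeable, but it is c.i.d. and $\sup_nE\{\|W_n\|^2\}<\infty$; see [1, Lemma 6 and Theorem 7]. Case (a) of Theorem 1 therefore gives
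$$\frac{\sqrt n}{(\log n)^\gamma}\,\|\mu_n-a_n\|\xrightarrow{a.s.}0\qquad\text{for every }\gamma>1/2.$$

### 4.2. Exchangeable indicators

This subsection is independent of Theorem 1. Take $S=\{0,1\}$ and $\mathcal G=\mathcal G^X$, and denote by $\pi_n$ and $\pi_n^*$ the laws of $\mu_n\{1\}$ and $a_n\{1\}$. Their bounded Lipschitz distance is
$$\rho(\pi_n,\pi_n^*)=\sup_\phi|\pi_n(\phi)-\pi_n^*(\phi)|,$$
where $\phi$ ranges over the 1-Lipschitz maps from $[0,1]$ to $[-1,1]$. In [3, Theorem 10] this distance is bounded through a change of measure to a Ferguson-Dirichlet law. One integration by parts suffices.

**Theorem 4.** *Let $X$ be an exchangeable sequence of indicators and $\mathcal G=\mathcal G^X$. If $\mu\{1\}$ has a density $f$ on $[0,1]$ with Lipschitz constant $L$, then*
$$\rho(\pi_n,\pi_n^*)\le E\big|\mu_n\{1\}-a_n\{1\}\big|\le\frac1n\Big(1+\frac L6\Big)\qquad\text{for every }n\ge1.$$

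*Proof.* The first inequality holds because each $\phi$ is 1-Lipschitz. For the second, put $g(\theta)=\theta(1-\theta)f(\theta)$. This function is Lipschitz and vanishes at 0 and 1.

For $x\in\{0,1\}^n$ with $k$ ones, let $A_x=\{(X_1,\dots,X_n)=x\}$ and $w_x(\theta)=\theta^k(1-\theta)^{n-k}$. Note that $\theta(1-\theta)w_x'=(k-n\theta)w_x$. By de Finetti's theorem,
$$n\,E\big\{(\mu_n\{1\}-a_n\{1\})\,I_{A_x}\big\}=\int_0^1(k-n\theta)\,w_xf\,d\theta=\int_0^1w_x'\,g\,d\theta=-\int_0^1w_x\,g'\,d\theta.$$
Now $\mu_n\{1\}-a_n\{1\}$ is constant on each $A_x$, and $\sum_xw_x=1$. Taking absolute values and summing over $x$,
$$n\,E\big|\mu_n\{1\}-a_n\{1\}\big|\le\int_0^1|g'|\,d\theta\le\int_0^1|1-2\theta|\,f\,d\theta+L\int_0^1\theta(1-\theta)\,d\theta\le1+\frac L6.\qquad\square$$
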